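# A Tight Bound on Lower-Level Solves for Stochastic Approximation with Multiple Coupled Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-timescale stochastic approximation updates every lower-level sequence whenever the main sequence moves. Shen and Chen (2022) analyzed it assuming that the lower-level fixed points are smooth, and later work recovered their rates without smoothness. We determine how much lower-level work smoothness can save. Call one evaluation of the fixed points a *solve*, and let $m$ be their total dimension. For a nonconcave objective, reaching squared gradient norm $\epsilon$ takes $\Theta(\min\{m^{1/3}\epsilon^{-5/6},\epsilon^{-1}\})$ solves in the worst case over the dimension of the main variable. The lower bound holds for every randomized algorithm that evaluates the main increment polynomially often, provided $m\ge\log(1/\epsilon)$. The upper bound holds for every $m$ and is attained by a secant method. The exponent $5/6$ becomes $1$ for Lipschitz fixed points and $2/3$ for affine ones. Bounding further derivatives does not change it.

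## 1. Introduction

Stochastic approximation (SA) finds a zero of a mapping from noisy evaluations (Robbins and Monro, 1951). In actor-critic, bilevel and compositional methods, the mapping depends on auxiliary variables that solve equations of their own. Shen and Chen (2022) cover these methods by the single-timescale SA (STSA) update

$$
\begin{aligned}
y^n_{k+1}&=y^n_k+\beta_{k,n}\big(h^n(y^{n-1}_k,y^n_k)+\psi^n_k\big),\qquad n=1,\dots,N,\\
x_{k+1}&=x_k+\alpha_k\big(v(x_k,y^1_k,\dots,y^N_k)+\xi_k\big),
\end{aligned}\tag{1}
$$

where $y^0_k=x_k\in\mathbb R^{d_0}$ and $\psi^n_k,\xi_k$ are noises. Let $y^{n,*}(y^{n-1})$ be the zero of $h^n(y^{n-1},\cdot)$, and stack the fixed points as

$$Y(x)=\big(y^{1,*}(x),\ y^{2,*}(y^{1,*}(x)),\ \dots\big)\in\mathbb R^m .$$

We study their non-strongly-monotone case. There $v(x,Y(x))=\nabla F(x)$, and the goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$.

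**Prior art on fixed-point smoothness.** Shen and Chen prove that (1) needs $\mathcal O(\epsilon^{-2})$ iterations when the fixed points have Lipschitz Jacobians. Huang et al. (2024) obtain the same rate with only Lipschitz fixed points. Chandak (2025) removes smoothness from the $\mathcal O(1/k)$ rate for two contractive sequences. All three analyses revisit the lower level at every new $x_k$.

Each visit can be expensive. In actor-critic, for example, computing $Y(x)$ means evaluating a new policy. Gradient ascent with one solve per step uses $\mathcal O(\epsilon^{-1})$ solves, and we know of no better bound independent of $d_0$. This raises a first question.

> **Q1: Does a smooth fixed point allow fewer solves than main steps?**

**Prior art on lower bounds.** The main increment must be evaluated $\Omega(\epsilon^{-1})$ times (Carmon et al., 2020), and $\Omega(\epsilon^{-2})$ times if it is noisy (Arjevani et al., 2023). These bounds do not concern solves. The choice $Y=\nabla F$, $v(x,y)=y$ turns solves into gradient queries for a function with Lipschitz Hessian. The complexity of that problem is $\Theta(\epsilon^{-7/8})$ in our normalization (Li and Lin, 2023; Zhou, 2026; Zhang et al., 2026). This reduction requires $m=d_0$, so it says little about a low-dimensional lower level. It also leaves open whether a general $v$ is harder.

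> **Q2: How many solves are necessary, as a function of $\epsilon$ and $m$?**

| Fixed point | One solve per step | Optimal number of solves (this work) |
|---|---|---|
| Lipschitz | $\mathcal O(\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ |
| Smooth, as in Shen and Chen | $\mathcal O(\epsilon^{-1})$ | $\Theta(\min\{m^{1/3}\epsilon^{-5/6},\epsilon^{-1}\})$ |
| Bounded derivatives of orders $1,\dots,p$, for fixed $p\ge3$ | $\mathcal O(\epsilon^{-1})$ | $\Theta(\min\{m^{1/3}\epsilon^{-5/6},\epsilon^{-1}\})$ |
| Affine | $\mathcal O(\epsilon^{-1})$ | $\Theta(\min\{m^{1/3}\epsilon^{-2/3},\epsilon^{-1}\})$ |

**Table 1:** Bounds uniform in $d_0$. The lower bounds assume $m\ge\log(1/\epsilon)$ and $\mathrm{poly}(1/\epsilon)$ evaluations of $v$.

**Our contributions.** We answer both questions (see Table 1).

**C1) A lower bound for all algorithms.** We prove the lower bounds in Table 1 with a single lower-level sequence and no noise. In particular, one solve per main step is optimal when the fixed point is only Lipschitz, or when $m\ge1/\epsilon$.

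**C2) A matching method.** A secant predictor of the fixed point attains the bound in every problem parameter, with no logarithmic loss. It also uses the optimal number of main steps.

**C3) Fewer policy evaluations.** In the actor-critic setting of Shen and Chen, the method evaluates only $\mathcal O(\epsilon^{-5/6})$ policies.

**Roadmap.** Section 2 states the two bounds. Section 3 applies them to (1) and to actor-critic. The proofs are in the appendices.

## 2. Main Results: The Number of Lower-Level Solves

Vector norms are Euclidean. Norms of matrices and derivatives are operator norms unless marked $F$ for Frobenius. We write $c,C$ for positive absolute constants and $C_q$ for constants depending only on $q$.

**Assumption 1 (Smoothness of the fixed point).** $Y$ is $L_y$-Lipschitz, and its Jacobian $DY$ is $L_{y'}$-Lipschitz.

We allow $L_{y'}=0$, the affine case, and $L_{y'}=\infty$, meaning that no differentiability is required.

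**Assumption 2 (Lipschitz continuity of the increment).** For every $x$, the map $v(x,\cdot)$ is $L_{v,y}$-Lipschitz.

**Assumption 3 (Objective).** We have $v(x,Y(x))=\nabla F(x)$, where $\nabla F$ is $L_v$-Lipschitz and $\sup F-F(0)\le\Delta$.

These are the conditions that Theorem 2 of Shen and Chen places on $Y$, $v$ and $F$, with $F$ bounded above globally.

An algorithm may adaptively make *main queries* $(x,y)\mapsto v(x,y)$ and *solves* $x\mapsto Y(x)$ at arbitrary points. Put

$$
\delta=\frac{\sqrt\epsilon}{L_{v,y}},\qquad
\varrho=\min\Big\{\frac{L_y}{L_{y'}},\frac{\Delta}{\sqrt\epsilon}\Big\},\qquad
\ell_*=\max\Big\{\frac{\sqrt\epsilon}{L_v},\ \frac{\delta}{L_y},\ \Big(\frac{\delta^2\varrho}{mL_y^2}\Big)^{1/3}\Big\}.\tag{2}
$$

The length $\ell_*$ will be the distance that $x$ can travel between solves. The resulting number of solves is $K_*=\Delta/(\sqrt\epsilon\,\ell_*)$, that is,

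$$
K_*=\min\left\{\frac{\Delta L_v}{\epsilon},\ \frac{\Delta L_{v,y}L_y}{\epsilon},\ m^{1/3}\max\Big\{\frac{\Delta(L_{v,y}^2L_yL_{y'})^{1/3}}{\epsilon^{5/6}},\Big(\frac{\Delta L_{v,y}L_y}{\epsilon}\Big)^{2/3}\Big\}\right\}.
$$

### 2.1 The lower bound

The following theorem is proved in Appendix B.

> **Theorem 1.** Fix $m,Q\ge1$, $\epsilon>0$ and the constants in Assumptions 1–3, and let
> $$1\le K\le c\,K_*\,(Q+K_*)^{-2/m}.$$
> There is a dimension $d_0$, polynomial in $Q+K_*$, with the following property. For every randomized algorithm making at most $Q$ exact main queries and $K$ exact solves, some instance satisfying Assumptions 1–3 gives
> $$\mathbb E\|\nabla F(\hat x)\|^2>\epsilon .$$
> In this instance $Y$ is $C^\infty$, and $\|D^qY\|\le C_qL_y(L_{y'}/L_y)^{q-1}$ for every $q\ge2$.

When $m\ge\log(Q+K_*)$, the last factor in the bound on $K$ is at least $e^{-2}$. Thus $\Omega(K_*)$ solves are needed even with exponentially many main queries in $m$.

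The exponent has a short explanation. Take all constants equal to one. Over a unit distance the Jacobian can change completely, which gives the adversary a budget of $m$ in squared Frobenius norm. Making $Y$ unpredictable by $\sqrt\epsilon$ along a new segment of length $\ell$ costs $\epsilon/\ell^2$. A unit distance contains $1/\ell$ segments, so the adversary can afford $\ell=(\epsilon/m)^{1/3}$. An ascent path of length $\epsilon^{-1/2}$ then contains $m^{1/3}\epsilon^{-5/6}$ segments.

**Remark 1 (Comparison with prior lower bounds).** For $m\ge1/\epsilon$, Theorem 1 raises the bound $\Omega(\epsilon^{-7/8})$ inherited from smooth optimization to $\Omega(\epsilon^{-1})$. The acceleration available when $Y=\nabla F$ therefore does not extend to coupled SA. The theorem also gives $\Omega(\epsilon^{-5/6})$ when $m$ is only logarithmic.

### 2.2 The matching upper bound

The method predicts $Y$ by an affine model. Once per epoch, it checks the model at a random point of its own path.

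**Algorithm 1.** Set $\gamma=\sqrt\epsilon/L_v$, $s=\lceil\ell_*/\gamma\rceil$, $x_{0,0}=0$ and $\hat J_0=0$. For $k=0,\dots,\lceil K_*\rceil-1$:

1. Solve at $x_{k,0}$ to obtain $\tilde y_k$.
2. For $i=0,\dots,s-1$, set $y_{k,i}=\tilde y_k+\hat J_k(x_{k,i}-x_{k,0})$, obtain an estimate $\hat v_{k,i}$ of $v(x_{k,i},y_{k,i})$, and set $x_{k,i+1}=x_{k,i}+\gamma\hat v_{k,i}/\|\hat v_{k,i}\|$, with $0/0=0$.
3. Draw $i_k$ uniformly from $\{0,\dots,s-1\}$, and solve at $x_{k,i_k}$ to obtain $\tilde y'_k$.
4. Set $x_{k+1,0}=x_{k,s}$ and
$$\hat J_{k+1}=\operatorname{Proj}\Big(\hat J_k+\ell_*^{-2}(\tilde y'_k-y_{k,i_k})(x_{k,i_k}-x_{k,0})^\top\Big),$$
where the projection is onto the Frobenius ball of radius $\sqrt mL_y$. If $\ell_*$ equals one of the first two entries of its maximum in (2), keep $\hat J_{k+1}=0$ instead.

Rank the steps by $\|\hat v_{k,i}\|$. Return the pair $(\hat x,\hat y)=(x_{k,i},y_{k,i})$ of a uniformly random step in the smaller half, rounded up.

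The oracles may be inexact. Conditionally on the past, we require only that a solve $\tilde y$ at $x$ and an estimate $\hat v$ at $(x,y)$ satisfy

$$
\mathbb E\|\tilde y-Y(x)\|^2\le\delta^2,\qquad
\mathbb E\|\hat v-v(x,y)\|^2\le\epsilon+L_{v,y}^2\|y-Y(x)\|^2.\tag{3}
$$

The next theorem is proved in Appendix C.

> **Theorem 2.** Suppose Assumptions 1–3 and (3) hold, and $K_*\ge1$. For every $m$ and $d_0$, Algorithm 1 makes at most $4K_*$ solves and $4\Delta L_v/\epsilon$ main queries, and
> $$\mathbb E\|\nabla F(\hat x)\|^2+L_{v,y}^2\,\mathbb E\|\hat y-Y(\hat x)\|^2\le C\epsilon .$$

Running the method with $\epsilon/C$ changes both counts by constant factors. Theorems 1 and 2 therefore give Table 1.

**Remark 2 (Scope of the lower bound).** For fixed $m$ and $Q=\mathcal O(\epsilon^{-1})$, Theorem 1 gives only the exponent $5/6-2/m$. A gap thus remains when $m\ll\log(1/\epsilon)$. The theorem also concerns access to $v$ and $Y$ alone, and does not cover methods that are given $DY$.

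## 3. Application to Multi-Sequence SA

In this section $\mathcal O(\cdot)$ hides $N$, the initialization, and the constants in the assumptions.

### 3.1 Reduction from the generic results

A solve can be carried out by running the lower-level updates in (1) with $x$ frozen. Appendix D proves the following.

**Lemma 1 (Implementing the oracles).** Write $e^n=y^n-y^{n,*}(y^{n-1})$, and suppose that:

(a) each $y^{n,*}$ is Lipschitz and has a Lipschitz Jacobian;

(b) $\|h^n(y^{n-1},y^n)\|\le L_h\|e^n\|$ and $\langle e^n,h^n(y^{n-1},y^n)\rangle\le-\lambda\|e^n\|^2$, with $\lambda>0$;

(c) the noises have conditional mean zero, and their conditional second moments are at most $\sigma^2+\bar\sigma^2\|e^n\|^2$ for $\psi^n$ and $\sigma^2+\bar\sigma^2\|y-Y(x)\|^2$ for $\xi$.

Then Assumption 1 holds. In Algorithm 1, condition (3) can be met with $\mathcal O((1+\sigma^2/\epsilon)\log\epsilon^{-1})$ samples per solve and $\mathcal O(1+\sigma^2/\epsilon)$ samples per main query.

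Conversely, take $N=1$ and $h(x,y)=Y(x)-y$ without noise. Then (b) and (c) hold, and one evaluation of $h$ is exactly one solve. Combining both directions gives the following.

**Corollary 1 (Lower-level updates).** Under Assumptions 2–3 and (a)–(c) without noise, accuracy $\epsilon$ is reached with $\mathcal O(\epsilon^{-1})$ evaluations of $v$ and

$$\mathcal O\big(\min\{m^{1/3}\epsilon^{-5/6},\epsilon^{-1}\}\log\epsilon^{-1}\big)$$

evaluations of the $h^n$. In the regime of Table 1, the latter count is optimal up to the logarithm, already for $N=1$.

### 3.2 Application to actor-critic

Here $x$ parametrizes a policy, $Y(x)$ is the temporal-difference fixed point of a linear critic, and $v$ is the policy gradient computed from the critic. Shen and Chen (2022, Section 3.2) assume realizable value functions, bounded features, a uniformly negative definite temporal-difference matrix, a regular policy class, uniform ergodicity and independent sampling. Their Lemma 2 shows that Assumptions 2–3 and (a)–(c) then hold with $N=1$. Theorem 2 and Lemma 1 yield the following.

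**Corollary 2 (Policy evaluations).** For a fixed problem in that setting, Algorithm 1 reaches accuracy $\epsilon$ with $\mathcal O(\epsilon^{-2})$ actor samples. It runs the critic on $\mathcal O(\epsilon^{-5/6})$ policies, using $\mathcal O(\epsilon^{-11/6}\log\epsilon^{-1})$ critic samples in total.

**Remark 3 (Comparison with STSA).** The corresponding bounds for STSA are $\mathcal O(\epsilon^{-2})$ for all three quantities. We do not claim that the counts in Corollary 2 are optimal for Markov decision processes.

## 4. Conclusions

Smoothness of the fixed points reduces the number of solves from $\epsilon^{-1}$ to $m^{1/3}\epsilon^{-5/6}$ when $\log(1/\epsilon)\le m\le1/\epsilon$. No algorithm with polynomially many main queries does better, and smoothness of higher order adds nothing. The exact exponent for a lower level of constant dimension remains open.

## Appendix A. Additional related works

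**Lower-bound constructions.** Our objective modifies the chain of Carmon et al. (2020). Hiding a chain by a random embedding follows that paper and Woodworth and Srebro (2017). Arjevani et al. (2023) conceal the next link of the chain with noise. We instead reveal the link only to a query that predicts the fixed point, and we arrange for that fixed point to be linear over long stretches of the chain. Other lower bounds for coupled problems concern the error of the two-timescale recursion (Sarkar and Aggarwal, 2026) or stochastic gradient counts in bilevel optimization (Pan and Yang, 2026).

**Predicting the lower level.** Chen et al. (2022) correct the lower-level iterate with a Jacobian computed from second derivatives. Step 4 of Algorithm 1 is a damped, projected form of the update of Broyden (1965). Its analysis is a tracking argument from online regression (Herbster and Warmuth, 2001). Jiang et al. (2025) learn Hessians online for nonconvex optimization, with rates that depend on $d_0$. Sampling a random point along a step appears in Cutkosky et al. (2023). Counting two oracles separately is the viewpoint of gradient sliding (Lan, 2016).

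## Appendix B. Proof of Theorem 1

We build a normalized instance and rescale it at the end. In this appendix $n\ge2$ is an even block length, $B\ge1$ is the number of blocks, and $T=B(n+1)$.

Split $u\in\mathbb R^T$ into $B$ consecutive blocks. Block $b$ consists of one *long* coordinate $\lambda_b$ followed by $n$ *short* coordinates $z_b\in\mathbb R^n$. Let $S_b$ be its set of short indices, and let $b(t)$ be the block containing index $t$.

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\bar\chi=1-\chi$.

### B.1 The objective

Define

$$
\Psi(a)=\chi(a-1),\qquad
\Phi(a)=\int_{-\infty}^a\chi(s+4)\bar\chi(s-2)\,ds,\qquad
\Gamma(a)=\int_{-\infty}^a\chi(s-1)\bar\chi(s-4n)\,ds .
$$

Then $0\le\Phi\le7$, with $\Phi'=1$ on $[-3,2]$ and $\Phi'=0$ on $[3,\infty)$. Also $0\le\Gamma\le4n$, with $\Gamma'=1$ on $[2,4n]$.

Let $\rho_t$ be the distance from $u_t$ to $[-2,2]$ if $t$ is short, and to $[-2,\infty)$ if $t$ is long. Set

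$$
g_b(u)=\chi\Big(\frac{\lambda_b}n-3\Big)\,\bar\chi\Big(\frac1{n^2}\sum_{t\in S_b}\rho_t^2-1\Big),\qquad
f_t(u)=g_{b(t)}(u)\Psi(u_t)\Phi(u_{t+1}),
$$

$$
f(u)=\Phi(u_1)+\sum_{t<T}f_t(u)+\sum_b\Gamma(\lambda_b)-2\sum_t\Big(\sqrt{1+\rho_t^2}-1\Big).
$$

We call the last term the penalty.

**Lemma 2.** (i) We have $\sup f-f(0)\le11T$, $\|\nabla f_t\|\le C$ and $\|\nabla f\|\le G:=C\sqrt T$. The gradient $\nabla f$ is $C$-Lipschitz.

(ii) If $u_T<2$, there are an index $t$ and a sign $\varsigma$ with $\varsigma\,\partial_tf(u)\ge1$ and $\varsigma u_t\le4n$.

*Proof.* (i) The first bound follows from $f(0)\ge0$ and $f\le7T+4nB$.

The sum $\sum_{t\in S_b}\rho_t^2$ is the squared distance from $z_b$ to a cube. Its gradient is $2$-Lipschitz and has norm at most $2\sqrt2\,n$ on the support of $g_b$. Hence $\|\nabla g_b\|\le C/n$, and $\nabla g_b$ is $C/n^2$-Lipschitz. In particular $\|\nabla f_t\|\le C$.

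The sum of $\Psi(u_t)\Phi(u_{t+1})$ over one block is at most $Cn$, has gradient norm at most $C\sqrt n$, and has a tridiagonal Hessian with bounded entries. Its product with $g_b$ therefore has a $C$-Lipschitz gradient of norm at most $C\sqrt n$. Each coordinate enters at most two such products. The remaining terms of $f$ are separable, with bounded and Lipschitz derivatives.

(ii) If some $u_t\le-3$, the penalty contributes at least $\sqrt2$ to $\partial_tf$, and all other contributions are nonnegative. Take $\varsigma=1$.

If some short $u_t\ge3$, then $\Phi'(u_t)=\Psi'(u_t)=0$ and $\partial_tg_{b(t)}\le0$. The penalty contributes at most $-\sqrt2$. Take $\varsigma=-1$.

Otherwise the second factor of every $g_b$ equals $1$ near $u$. All terms except the penalty are then locally nondecreasing in every coordinate. Let $t$ be the first index that is either short with $u_t<2$ or long with $u_t<4n$. Such an index exists because $u_T<2$. The penalty's contribution to $\partial_tf$ is nonnegative, and there are two cases.

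- If $u_t\ge2$, then $t$ is long and $\Gamma'(u_t)=1$.
- If $u_t<2$, then $\Phi'(u_t)=1$. Either $t=1$, or minimality of $t$ gives $g_{b(t-1)}(u)\Psi(u_{t-1})=1$.

In both cases $\partial_tf\ge1$. Take $\varsigma=1$. ∎

### B.2 The fixed point and the main increment

Set

$$
r=\tfrac17(20Q)^{-1/m},\qquad
\kappa=1+\sqrt{\frac nm}+\sqrt{\frac{2\log(10B)}m},\qquad
\tau=\frac r{2\kappa\sqrt T}.
$$

Give each short index $t$ a *key* $w_t\in\mathbb R^m$, and let $W_b$ have columns $(w_t)_{t\in S_b}$. Define

$$
\omega_b(u)=\chi\Big(\frac{\lambda_b}n-2\Big)\,\bar\chi\Big(\frac{\|z_b\|^2}{n^2}-16\Big)\,\bar\chi\Big(\sum_{b'>b}\chi\Big(\frac{\lambda_{b'}}n-1\Big)\Big),\qquad
\mathsf y(u)=\sum_b\omega_b(u)W_bz_b .
$$

For short $t<T$, let $p_t(u)=\sum_{s\in S_{b(t)},\,s\le t}u_sw_s$, and define

$$
\mu_t(u,y)=\bar\chi\Big(\frac{2\kappa}r\operatorname{dist}\big(u_{>t},[-\tau,\tau]^{T-t}\big)\Big)\;\chi\Big(\frac{\|y-p_t(u)\|}r-1\Big),
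$$

$$
V(u,y)=\nabla f(u)-\sum_{t<T\text{ short}}\mu_t(u,y)\nabla f_t(u).
$$

Thus $V$ deletes the link $f_t$ unless $y$ is close to $p_t(u)$ or $u$ already uses later coordinates.

**Lemma 3.** Suppose $\|W_b\|\le\kappa$ for all $b$. Then $\|D^q\mathsf y\|\le C_q\kappa n^{1-q}$ for every $q\ge1$. Moreover, $V(u,\cdot)$ is $C/r$-Lipschitz and $V(u,\mathsf y(u))=\nabla f(u)$.

*Proof.* If $\omega_b(u)\ne0$, then $b$ is the last block with $\lambda_b>2n$. The open sets $\{\omega_b\ne0\}$ are therefore disjoint, so it suffices to bound the derivatives of one summand.

Change variables to $u/n$. In the new variables, the support of $\omega_b$ satisfies $\|z_b\|^2\le17$ and $\Sigma:=\sum_{b'>b}\chi(\lambda_{b'}-1)\le1$. Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$. Hence $\|\nabla\Sigma\|^2\le C\Sigma\le C$ on this support. The higher derivatives of $\Sigma$ are diagonal tensors with bounded entries. So the $q$th derivative of $\omega_bz_b$ is at most $C_q$ in the new variables. Undoing the change of variables gives the first claim.

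Next fix $u$, and suppose $\mu_t(u,y)\nabla f_t(u)\ne0$ for some $y$. Since $f_t\ge0$, a nonzero gradient forces $f_t(u)>0$. With $b=b(t)$, this gives

$$u_t>1,\qquad\lambda_b>3n,\qquad\|z_b\|\le\sqrt2\,n+2\sqrt n\le4n.$$

The first factor of $\mu_t$ forces $\|u_{>t}\|<r/\kappa<1$. Hence at most one $t$ has this property, which proves the Lipschitz bound.

For that $t$, the same inequalities give $\omega_b(u)=1$. Therefore $\|\mathsf y(u)-p_t(u)\|\le\kappa\|u_{>t}\|\le r$, and $\mu_t(u,\mathsf y(u))=0$. ∎

### B.3 The random embedding

Draw $w_t\sim\mathcal N(0,I_m/m)$ and $a_t\sim\mathcal N(0,I_{d_0}/d_0)$, all independently. Let $A=[a_1,\dots,a_T]$. For a radius $R$ fixed below, put

$$\pi(x)=\bar\chi(\|x\|^2/R^2-4),\qquad\Pi(x)=\pi(x)x,\qquad u(x)=A^\top\Pi(x).$$

Then $\Pi(x)=x$ for $\|x\|\le2R$. Also $\|\Pi\|\le3R$ and $\|D^q\Pi\|\le C_qR^{1-q}$. The normalized instance is

$$
\begin{aligned}
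F(x)&=f(u(x))-\tfrac12(\|x\|-R)_+^2,\qquad Y(x)=\mathsf y(u(x)),\\
v(x,y)&=D\Pi(x)^\top A\,V(u(x),y)-(\|x\|-R)_+\frac{x}{\|x\|}.
\end{aligned}\tag{4}
$$

Let $\mathcal G$ be the event that $\|A^\top A-I\|\le1/(4G)$ and $\|W_b\|\le\kappa$ for all $b$. We may assume $G\ge1$, so $\|A\|\le2$ on $\mathcal G$. Put $G'=1+2G\sup\|D\Pi\|$, which does not depend on $R$, and take $R=16nG'$.

**Lemma 4.** On $\mathcal G$, the following hold.

(i) $v(x,Y(x))=\nabla F(x)$, and $v(x,\cdot)$ is $C/r$-Lipschitz.

(ii) $\nabla F$ is $C$-Lipschitz, $\sup F-F(0)\le11T$, and $\|D^qY\|\le C_q\kappa n^{1-q}$.

(iii) If $u_T(x)<2$, then $\|\nabla F(x)\|\ge1/4$.

*Proof.* Parts (i) and (ii) follow from Lemmas 2 and 3 and the chain rule, since $R\ge\max\{n,G\}$.

For (iii), if $\|x\|\ge R+G'$, the radial term gives $\|\nabla F(x)\|\ge1$. Otherwise $\Pi$ is the identity near $x$. With $t$ and $\varsigma$ from Lemma 2,

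$$
\varsigma\langle a_t,\nabla F(x)\rangle\ge1-\|A^\top A-I\|\,G-\frac{4nG'}R\ge\frac12 .
$$

Since $\|a_t\|\le2$, the claim follows. ∎

### B.4 Counting the solves

**Lemma 5.** Suppose a deterministic algorithm makes at most $Q$ main queries and $K\le Bn/100$ solves on (4). If $d_0$ is a sufficiently large polynomial in $Q+T$, then with probability greater than $1/2$, the event $\mathcal G$ holds and $u_T(\hat x)<2$.

*Proof.* We may assume that the algorithm respects its budgets whatever answers it receives.

**A simulation.** Keep a pointer $t$, initially the first short index of block 1. A main query $(x,y)$ is a *hit* if

$$u_t(x)>1\quad\text{and}\quad\|y-p_t(u(x))\|<2r.$$

A hit moves the pointer to $t+1$, except when $t$ is the $(n/2)$th short index of its block. In that case the pointer moves to the first short index of the next block. If there is no next block, the algorithm *wins* and the simulation stops.

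With $t$ denoting the updated pointer, the simulation answers as follows.

- A main query is answered by (4), with $a_s$ replaced by $0$ for $s>t$ and $\mu_t$ replaced by $1$. The answer involves only $a_s$ for $s\le t$ and $w_s$ for $s<t$.
- A solve is answered by (4), with $a_s$ replaced by $0$ in all blocks after $b=b(t)$. The answer involves the short indices of block $b$ only through $\|z_b\|^2$ and $W_bz_b$.

**The simulation is faithful.** Let $\mathcal E$ be the event that every query point, and the output, satisfies $|u_s(x)|\le\tau$ for all $s$ beyond the pointer at the time that point is chosen.

Fix $s$ and condition on all the randomness except $a_s$. While the pointer is below $s$, the simulation uses $a_s$ only through products $\langle a_s,\Pi(x)\rangle$ at query points. By Lemma 7(a), the projection of $a_s$ onto the span of these vectors $\Pi(x)$, including the output, has mean square at most $(Q+K+1)/d_0$. Markov's inequality and a union bound give

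$$\mathbb P(\mathcal E^c)\le\frac{9R^2T(Q+K+1)}{d_0\tau^2}.\tag{5}$$

On $\mathcal E$, every simulated answer is the true one. To see this for a main query, note that it is never a hit for the updated pointer $t$: if the pointer has just moved, then $|u_t|\le\tau$. Hence either $\nabla f_t(u)=0$ or $\mu_t(u,y)=1$. The terms $\nabla f_s$ with $s>t$ vanish. All remaining terms of $V$ are supported on the first $t$ coordinates, and they do not change when the later coordinates, which lie in $[-\tau,\tau]$, are set to zero.

For a solve, the later long coordinates are at most $\tau$. Their blocks contribute nothing to $\mathsf y$ and do not affect the earlier $\omega_b$.

**A stage rarely ends without a solve.** A *stage* is a period during which the pointer is constant. There are $Bn/2$ possible stages. Fix one, with pointer $t$ in block $b$. Let $\mathcal R$ be the event that it is reached with at most $n/50$ solves made since the pointer entered block $b$. Call the stage *free* if $\mathcal R$ holds and the stage ends in a hit before any further solve. We claim that

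$$\mathbb P(\text{the stage is free})\le1/8.\tag{6}$$

Let $U=\{s\in S_b:s\ge t\}$, so that $|U|>n/2$. On $\mathcal R$, let $x_1,\dots,x_k$ be the points solved in block $b$ before this stage. Put $\zeta_j=(u_s(x_j))_{s\in U}$, and let $P$ be the orthogonal projector onto $\operatorname{span}\{\zeta_j\}\subset\mathbb R^U$. Off $\mathcal R$, put $P=0$.

Permuting the pairs $(a_s,w_s)$, $s\in U$, preserves their joint law. It changes no hit test or answer made before the pointer reaches $t$. It therefore preserves $\mathcal R$ and the points $x_j$, and permutes the coordinates of the $\zeta_j$. It follows that

$$\mathbb EP_{tt}=\frac{\mathbb E\operatorname{tr}P}{|U|}\le\frac1{25},\qquad\text{so}\qquad\mathbb P(P_{tt}>3/4)\le\frac4{75}.$$

Now condition on $A$ and on the keys outside $U$. Before the stage, the matrix $W_U=(w_s)_{s\in U}$ is used only through the adaptively chosen products $W_U\zeta_j$. Condition on these products as well. By Lemma 7(a), on $\mathcal R$ the key $w_t$ is then Gaussian with covariance $(1-P_{tt})I_m/m$.

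Simulated main answers with pointer $t$ do not involve $W_U$. The conditioning therefore determines the list of main queries that the algorithm would make before its next solve if none were a hit. If the stage is free, some query on this list is a hit. Since a hit has $u_t>1$, it requires $w_t$ to lie in a determined ball of radius at most $2r$.

When $P_{tt}\le3/4$, Lemma 7(c) bounds the probability of this by $(7r)^m=1/(20Q)$ per query. The list has at most $Q$ queries. The probability in (6) is thus at most $4/75+1/20<1/8$.

**Establishing the count.** Let $Z_b$ be the number of free stages in block $b$, and let $Z=\sum_bZ_b$. Suppose the algorithm wins. In each block, either it makes more than $n/50$ solves, or every stage that is not free contains a solve. In both cases it makes at least $(n/2-Z_b)/25$ solves in that block.

Since $K\le Bn/100$, winning forces $Z\ge Bn/4$. By (6), $\mathbb EZ\le Bn/16$. The algorithm therefore wins with probability at most $1/4$.

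By Lemma 7(b), some $\|W_b\|$ exceeds $\kappa$ with probability at most $1/10$. We also have $\mathbb E\|A^\top A-I\|_F^2=T(T+1)/d_0$. For polynomially large $d_0$, both (5) and the probability that $\|A^\top A-I\|>1/(4G)$ are at most $1/20$.

With probability at least $11/20$, then, $\mathcal G$ and $\mathcal E$ hold and the algorithm does not win. In that case the true run equals the simulated run, and the pointer stays below $T$. Hence $|u_T(\hat x)|\le\tau<2$. ∎

**The affine variant.** When $B=1$, the proofs above remain valid with $\omega_1\equiv1$. Then $\mathsf y$ is linear, and $Y(x)=\pi(x)\,\mathsf y(A^\top x)$. Replace $(Y,v)$ by

$$Y'(x)=\mathsf y(A^\top x),\qquad v'(x,y)=v(x,\pi(x)y).$$

On $\mathcal G$, the map $Y'$ is linear with norm at most $2\kappa$, and Lemma 4 holds for the new pair. A query to $v'$ is a query to $v$. A solve of $Y'$ at $x$ follows from a solve of $Y$ at a small multiple of $x$. So Lemma 5 holds for the new pair too.

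### B.5 Rescaling

Let $\Lambda=(Q+K_*)^{1/m}$. For large absolute constants $C'$ and $C''$, chosen in that order, put

$$\delta'=\frac{C'\delta}r,\qquad\ell=C''\Lambda^2\ell_*,\qquad T_0=\frac{\Delta}{176\sqrt\epsilon\,\ell}=\frac{K_*}{176\,C''\Lambda^2}.$$

For small enough $c$, the hypothesis of Theorem 1 gives $1\le K\le T_0/200$. Let $n_1=2\lceil\max\{1,L_y/(L_{y'}\ell)\}\rceil$, with $n_1=\infty$ if $L_{y'}=0$.

- If $n_1\le T_0$, take $n=n_1$ and $B=\lfloor T_0/n\rfloor$.
- Otherwise take $n=2\lfloor T_0/2\rfloor$ and $B=1$, and use the affine variant.

In both cases $T_0/2\le Bn\le T_0$ and $n\le2+2\varrho/\ell$. Define

$$
F^\sharp(x)=8\sqrt\epsilon\,\ell F(x/\ell),\qquad
Y^\sharp(x)=\delta'Y(x/\ell),\qquad
v^\sharp(x,y)=8\sqrt\epsilon\,v(x/\ell,y/\delta').
$$

We verify the assumptions on $\mathcal G$. The Lipschitz constant of $v^\sharp(x,\cdot)$ is at most $C\sqrt\epsilon/(r\delta')\le L_{v,y}$. That of $\nabla F^\sharp$ is at most $C\sqrt\epsilon/\ell\le L_v$. Since $T\le2T_0$, the initial gap is at most $176\sqrt\epsilon\,\ell T_0=\Delta$.

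By (2), we have $L_y\ell_*/\delta\ge1$ and $\varrho/(m\ell)\le(L_y\ell_*/\delta)^2$. Also $(\log B)/m\le\log\Lambda$. Hence $\kappa\le C\Lambda L_y\ell_*/\delta$. Since $1/r\le140\Lambda$,

$$\frac{\delta'\kappa}\ell\le\frac{CC'}{C''}L_y .$$

In the affine variant, this proves all the required bounds on $Y^\sharp$. In the other case $n\ell\ge L_y/L_{y'}$, so

$$
\|D^qY^\sharp\|\le C_q\frac{\delta'\kappa}\ell(n\ell)^{1-q}\le\frac{C_qC'}{C''}L_y\Big(\frac{L_{y'}}{L_y}\Big)^{q-1}.
$$

For large $C''$, the cases $q=1,2$ give Assumption 1.

Finally, $K\le Bn/100$. Apply Lemma 5 for each value of the algorithm's random seed, and average. Some fixed instance in $\mathcal G$ then satisfies $u_T(\hat x/\ell)<2$ with probability greater than $1/2$ over the seed. On that event $\|\nabla F^\sharp(\hat x)\|\ge2\sqrt\epsilon$ by Lemma 4(iii). Thus $\mathbb E\|\nabla F^\sharp(\hat x)\|^2>\epsilon$. ∎

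## Appendix C. Proof of Theorem 2

Write $\ell=\ell_*$, $K=\lceil K_*\rceil$, and $H=Ks$ for the number of main steps. Since $\ell\ge\gamma$ and $K_*\ge1$,

$$(s-1)\gamma\le\ell\le s\gamma\le2\ell,\qquad\Delta/\sqrt\epsilon\le H\gamma\le4\Delta/\sqrt\epsilon.$$

In particular, the method makes $2K\le4K_*$ solves and $H\le4\Delta L_v/\epsilon$ main queries.

### C.1 Analysis of the lower-level predictions

**Lemma 6.** $\displaystyle\frac1H\sum_{k,i}\mathbb E\|y_{k,i}-Y(x_{k,i})\|^2\le36\delta^2$.

*Proof.* If $\ell=\gamma$, then $s=1$ and the claim follows from (3). If $\ell=\delta/L_y$, then $\hat J_k=0$, and each error has root mean square at most $\delta+L_y\ell=2\delta$.

In the remaining case, $mL_y^2\ell^3=\delta^2\varrho$ and $L_y\ell\ge\delta$. Since $L_{y'}\le L_y/\varrho$, we get $L_{y'}\ell^2\le\delta^2/(mL_y\ell)\le\delta$. Put

$$J_k=DY(x_{k,0}),\qquad E_k=J_k-\hat J_k,\qquad z_k=x_{k,i_k}-x_{k,0}.$$

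The residual in step 4 is $r_k:=\tilde y_k'-y_{k,i_k}=E_kz_k+\nu_k$. Here $\nu_k$ consists of two solve errors and a Taylor remainder of norm at most $\delta/2$. Hence $\mathbb E\|\nu_k\|^2\le(5\delta/2)^2$.

The matrix $J_k$ lies in the ball used for the projection, and $\|z_k\|\le\ell$. Therefore

$$
\|J_k-\hat J_{k+1}\|_F^2
\le\|E_k\|_F^2+\frac{\|r_k\|^2-2\langle r_k,E_kz_k\rangle}{\ell^2}
=\|E_k\|_F^2+\frac{\|\nu_k\|^2-\|E_kz_k\|^2}{\ell^2}.
$$

Also $\|J_{k+1}-J_k\|_F\le2\sqrt mL_{y'}\ell$, and the ball has diameter $2\sqrt mL_y$. Thus

$$\|E_{k+1}\|_F^2\le\|J_k-\hat J_{k+1}\|_F^2+8mL_yL_{y'}\ell .$$

Sum over $k$, using $\|E_0\|_F^2\le mL_y^2$ and $K\ell\ge\Delta/\sqrt\epsilon\ge\varrho$. This gives

$$
\frac1K\sum_k\mathbb E\|E_kz_k\|^2\le\frac{25}4\delta^2+\frac{mL_y^2\ell^2}K+8mL_yL_{y'}\ell^3\le16\delta^2 .
$$

The error $Y(x_{k,i_k})-y_{k,i_k}$ differs from $E_kz_k$ by one solve error and the Taylor remainder. Its root mean square, averaged over $k$, is therefore at most $4\delta+3\delta/2\le6\delta$. The index $i_k$ is uniform and independent of the path in epoch $k$, so this average equals the average over all $(k,i)$. ∎

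### C.2 Analysis of the main sequence

Index the steps by $t=1,\dots,H$. Put $e_t=\|\hat v_t-\nabla F(x_t)\|$ and $\bar e=H^{-1}\sum_te_t$. By (3), Assumption 2 and Lemma 6,

$$\mathbb E\bar e^2\le\frac1H\sum_t\mathbb Ee_t^2\le C\epsilon.$$

Smoothness of $F$ gives

$$F(x_{t+1})\ge F(x_t)+\gamma(\|\hat v_t\|-e_t)-L_v\gamma^2/2 .$$

Summing over $t$ shows that, on every sample path,

$$\frac1H\sum_t\|\hat v_t\|\le\frac\Delta{H\gamma}+\frac{L_v\gamma}2+\bar e\le\frac32\sqrt\epsilon+\bar e .$$

Let $\hat t$ be the returned step. It lies in the smaller half, so $\|\hat v_{\hat t}\|\le3\sqrt\epsilon+2\bar e$.

Given the run, each step is returned with probability at most $2/H$. Hence $\mathbb Ee_{\hat t}^2\le C\epsilon$ and $\mathbb E\|\hat y-Y(\hat x)\|^2\le72\delta^2$. The theorem follows from $\|\nabla F(\hat x)\|\le\|\hat v_{\hat t}\|+e_{\hat t}$. ∎

## Appendix D. Proof of Lemma 1

A composition of Lipschitz maps with Lipschitz Jacobians has the same two properties. This gives Assumption 1.

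To solve at $x$, treat the levels in order. Start level $n$ from a fixed initial point, and freeze its input at the output of level $n-1$. For a constant step $\beta\le\lambda/(L_h^2+\bar\sigma^2)$, conditions (b) and (c) give

$$\mathbb E\|e^n_{j+1}\|^2\le(1-\lambda\beta)\,\mathbb E\|e^n_j\|^2+\sigma^2\beta^2 .$$

After $j$ steps, the mean square error is at most $\exp(-\lambda\beta j)\,\mathbb E\|e^n_0\|^2+\sigma^2\beta/\lambda$.

Algorithm 1 solves only at points with $\|x\|\le4\Delta/\sqrt\epsilon$. By induction on $n$, $\mathbb E\|e_0^n\|^2=\mathcal O(1/\epsilon)$. Take $\beta$ to be a small multiple of $\min\{1,\epsilon/\sigma^2\}$. Then $\mathcal O(\beta^{-1}\log\epsilon^{-1})$ steps make each mean square error a small multiple of $\delta^2$. The errors pass through finitely many Lipschitz maps, which gives the first part of (3).

Averaging $\lceil1+\sigma^2/\epsilon+\bar\sigma^2/L_{v,y}^2\rceil$ samples of the main increment gives the second part. ∎

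## Appendix E. Technical lemma

**Lemma 7 (Gaussian facts).** Let $W$ be an $m\times n$ matrix with independent $\mathcal N(0,\sigma^2)$ entries.

(a) Suppose at most $k$ products $W\zeta_j$ are observed. Each $\zeta_j$, and the decision to stop, may depend on the earlier products. Let $P$ project onto the span of the $\zeta_j$. Given the observations, $W(I-P)$ has the law of $W'(I-P)$ for an independent copy $W'$. Moreover, $\mathbb E\|WP\|_F^2\le mk\sigma^2$.

(b) For $a\ge0$, $\mathbb P\big(\|W\|>\sigma(\sqrt m+\sqrt n+a)\big)\le e^{-a^2/2}$.

(c) A Gaussian vector in $\mathbb R^m$ with covariance at least $I_m/(4m)$ lies in a given ball of radius $2r$ with probability at most $(7r)^m$.

*Proof.* For (a), use induction on the number of products. A vector already in the span reveals nothing new. Otherwise the new information is $Wq$, where $q$ is the unit vector along $(I-P)\zeta_j$. Conditionally on the past, $Wq\sim\mathcal N(0,\sigma^2I_m)$, and it is independent of $W(I-P-qq^\top)$. Both claims follow.

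Part (b) is Theorem II.13 of Davidson and Szarek (2001).

For (c), the density is at most $(2m/\pi)^{m/2}$, and the ball has volume at most $(2\pi e/m)^{m/2}(2r)^m$. Their product is $(4\sqrt e\,r)^m\le(7r)^m$. ∎
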